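# Sampling Random Fields on Dense Graphs in Time Nearly Linear in the Number of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of the Gaussian free field on a graph with $n$ vertices and $m$ edges can be drawn with one Laplacian solve, in time $\tilde O(m)$. Replacing the graph by a spectral sparsifier is faster, but it changes the distribution. We show that this bias can be removed by Poisson minibatching, once the energy is rewritten so that every minibatch defines a sparse Gaussian. After $\tilde O(m)$ preprocessing, our algorithm draws each sample in time $\tilde O(n)$, with polylogarithmic dependence on the total variation error. Both bounds are optimal up to logarithmic factors. They extend to non-Gaussian edge potentials of bounded curvature under a log-Sobolev inequality. For even, uniformly convex potentials we also obtain a one-pass streaming sampler with $\tilde O(n)$ words of memory.

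## 1 Introduction

A *gradient field* places a real variable at each vertex of a graph and penalizes differences across edges:
$$\pi(x)\propto\exp\Big(-\sum_{\{j,k\}\in E}V_{jk}(x_j-x_k)\Big).$$
Such fields serve as priors in imaging and spatial statistics, and as models of random surfaces. Quadratic potentials give the Gaussian free field, which Laplacian solvers sample in time nearly linear in the number of edges $m$ [11, 20].

On a dense graph, this is far more than the $n$ numbers in a sample. The usual remedy is a spectral sparsifier with $\tilde O(n)$ edges [21]. However, a sparsifier controls an operator norm, while the total variation distance between Gaussians depends on a Frobenius norm [13]. For example, take the precision matrix $2I-\mathbf 1\mathbf 1^\top/n$. Every centered Gaussian whose precision matrix vanishes on half of the off-diagonal entries is at constant distance from it.

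Random spanning trees can nevertheless be sampled in $\tilde O(n)$ time each, after $\tilde O(m)$ preprocessing [4]. Is the same true of random fields? To our knowledge this has been open even for the Gaussian free field. We show that the answer is yes.

Our starting point is the minibatching scheme of De Sa, Chen and Wong [12]. They give each factor a Poisson multiplicity and adjust its weight so that the *exponential* of the energy is estimated without bias. We apply this identity after rewriting the energy as a sum of Gaussian bumps. Each minibatch is then a weighted least-squares problem, and one solve updates all variables. Our contributions are as follows.

- We give a minibatch chain that converges in a polylogarithmic number of least-squares solves, for non-Gaussian potentials with bounded condition number.
- We give a variant that reads only $\tilde O(n)$ factors per sample, and runs in $\tilde O(n)$ time on any graph.
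- We show that, for even and uniformly convex potentials, one pass over the edges with $\tilde O(n)$ memory suffices.

**Table 1.** Time to sample a gradient field. The condition number $\kappa$ is defined below and equals $1$ in the Gaussian case.

| Method | Potentials | First sample | Each later sample |
|---|---|---|---|
| Laplacian solver [11, 20] | quadratic | $\tilde O(m)$ | $\tilde O(m)$ |
| Preconditioned gradient methods [1, 9] | smooth, uniformly convex | $m\cdot\mathrm{poly}(\kappa,n)$ | $m\cdot\mathrm{poly}(\kappa,n)$ |
| This paper (Theorem 4) | smooth, log-Sobolev | $\tilde O(\kappa m)$ | $\tilde O(\kappa^2 n)$ |

### 1.1 Background and Definitions

Let $a_1,\dots,a_m$ be nonzero vectors spanning $\mathbb R^n$, and put
$$H=\sum_i a_ia_i^\top,\qquad \|x\|^2=x^\top Hx,\qquad \|a\|_*^2=a^\top H^{-1}a.$$
The *leverage scores* $\tau_i=\|a_i\|_*^2$ lie in $(0,1]$ and sum to $n$. The target is
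$$\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_i f_i(t_i),\qquad t_i=a_i^\top x.$$

**Definition 1 (Model conditions).** The model is *$\kappa$-regular*, for $\kappa\ge1$, if every $f_i$ is $C^2$ with $|f_i''|\le1$, and $\pi$ satisfies the log-Sobolev inequality
$$\mathrm{Ent}_\pi(g^2)\le2\kappa\,\mathbf E_\pi\|\nabla g\|_*^2\quad\text{for all smooth }g.\tag{LSI}$$

For a gradient field, take a connected graph on $\{0,\dots,n\}$ and pin vertex $0$ to zero. Each edge $i=\{j,k\}$ has a weight $w_i>0$ with $|V_i''|\le w_i$. Set $a_i^\top x=\sqrt{w_i}\,(x_j-x_k)$ and $f_i(t)=V_i(t/\sqrt{w_i})$. Then $H$ is the pinned Laplacian, and $\tau_i$ is $w_i$ times the effective resistance of the edge. If $w_i/\kappa\le V_i''\le w_i$, the field is $\kappa$-regular by (F3) below, whatever the graph.

All models in this paper are $\kappa$-regular. We are given $\kappa$, an accuracy $\varepsilon\in(0,1/2)$, and a point $x^{\rm init}$ together with a bound $\Gamma\ge U(x^{\rm init})-\inf U$. Put
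$$\ell=\log\big(\kappa m(2+\Gamma)/\varepsilon\big).$$
The notation $\tilde O$ hides powers of $\ell$. Real arithmetic, elementary functions, uniform and Gaussian draws, and evaluations of $f_i,f_i',f_i''$ have unit cost.

We use four published facts. The first three can be found in [6].

- **(F1)** (LSI) implies $\mathrm{Cov}_\pi\preceq\kappa H^{-1}$, $\ \log\mathbf E_\pi e^{a^\top(x-\mathbf Ex)}\le\kappa\|a\|_*^2/2$, and $W_2^2(\nu,\pi)\le2\kappa\,\mathrm{KL}(\nu\|\pi)$, with $W_2$ measured in $\|\cdot\|$.
- **(F2)** Adding a function of oscillation at most $\theta$ to $U$ multiplies $\kappa$ by at most $e^\theta$. The density ratio is at least $e^{-\theta}$, so the law also moves by at most $\theta$ in total variation.
- **(F3)** If $\nabla^2U\succeq H/\kappa$, then $\pi$ and its restriction to any convex body satisfy (LSI).
- **(F4)** [7, Theorem 2.1] Suppose an absolutely continuous $\pi$ satisfies (LSI). For bounded measurable $F$, let $Q_sF(x)=\inf_{x'}\{F(x')+\|x-x'\|^2/(2s)\}$. Then $\|e^{Q_sF}\|_{L^{1+s/\kappa}(\pi)}\le\|e^F\|_{L^1(\pi)}$.

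For graphs we use two algorithms, each with failure probability $e^{-C\ell}$ for any chosen constant $C$.

- **(G1)** [21] In time $\tilde O(m)$ one can find numbers $u_i\in[\tau_i,2\tau_i]$ and multipliers $\theta_i\ge0$, of which $O(n\ell)$ are nonzero, such that $\tilde H=\sum_i\theta_ia_ia_i^\top$ satisfies $H\preceq\tilde H\preceq2H$.
- **(G2)** [22] A pinned Laplacian system with $N$ edges can be solved to relative error $\alpha$ in its energy norm, in expected time $N\,\mathrm{poly}(\ell,\log N)\log(1/\alpha)$.

### 1.2 Related Work

The Poisson identity behind our algorithms is Lemma 1 of [12]. Zhang and De Sa [23] turned the minibatch into an auxiliary variable drawn from its conditional law, and we do the same. Those papers compare minibatch chains with single-site Gibbs sampling, which can need polynomially many sweeps on a gradient field.

Auxiliary variables that make a model conditionally Gaussian also have a long history. Examples are half-quadratic augmentation [16] and the marked Poisson construction of Donner and Opper [14]. Our contraction lemma extends the entropy contraction of the proximal sampler [10, 18] to non-Gaussian channels. Its proof combines [7] with a dual form of the shifted composition rule of Altschuler and Chewi [2].

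General gradient methods need $\tilde O(\kappa\sqrt n)$ gradient evaluations [1], and later work lowers the power of $n$ [9]. Each evaluation costs $\Omega(m)$, so no reduction in their number can give $\tilde O(n)$ time per sample. Chen, Chewi, Daskalakis and Rakhlin [8] reach high accuracy with stochastic gradients, treated as a black box. The noise is large in our setting: with $B$ sampled edges, its mean squared dual norm can be of order $n^2/B$.

On regular grids, multigrid Monte Carlo [17] and coordinate Gibbs sampling [5] in a multilevel basis offer other routes to fast sampling. Our concern is arbitrary, and especially dense, graphs.

The closest results in spirit concern spanning trees. Determinant-preserving sparsifiers use about $n^{3/2}$ edges [15], and domain sparsification [3, 4] reduces the time per tree to $\tilde O(n)$. There the sample is itself a small set of edges. In a field, every edge contributes to the energy of every sample.

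## 2 Bump-Gibbs

We begin with a chain that still reads every factor, but converges in few rounds.

Write $\mathcal N(y;t,s)$ for the Gaussian density with mean $t$ and variance $s$. Let $G_sf(t)=\mathbf Ef(t+\sqrt s\,\xi)$, where $\xi$ always denotes a fresh standard Gaussian.

A *bump* is a triple $\omega=(i,s,y)$, with value $b_\omega(x)=\mathcal N(y;t_i,s)$. Consider a list of bumps and a vector $h$. The density proportional to $e^{-h^\top x}\prod_\omega b_\omega(x)$ is Gaussian with precision $J=\sum_\omega a_ia_i^\top/s$, provided $J\succ0$. As in [20], we sample it by solving
$$Jx=\sum_{\omega=(i,s,y)}a_i\,\frac{y+\sqrt s\,\xi_\omega}{s}-h.\tag{1}$$
For a gradient field, this is a Laplacian system.

Let $\rho$ be a $\sigma$-finite measure on bumps such that $\Lambda(x)=\int b_\omega(x)\,\rho(d\omega)$ is finite. The *minibatch at $x$* is the Poisson process $S$ with intensity $b_\omega(x)\rho(d\omega)$.

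**Lemma 1.** *Suppose $x$ has density proportional to $e^{\Lambda(x)-W(x)}$, and $S$ is the minibatch at $x$. Given $S$, the density of $x$ is proportional to $e^{-W(x)}\prod_{\omega\in S}b_\omega(x)$.*

*Proof.* The measure $\sum_k\rho^{\otimes k}/k!$ does not depend on $x$. With respect to it, $S$ has density $e^{-\Lambda(x)}\prod_{\omega\in S}b_\omega(x)$. Now apply Bayes' rule. ∎

Thus any part of the log-density that has the form $\Lambda$ can be replaced by finitely many Gaussian factors. Bumps of one width represent only very smooth functions, so we use a range of widths. Fix variances $v_i>0$ and a parameter $\eta\in(0,1)$.

> **Fine$(i)$.** Draw a Poisson number of candidates, with mean $(1-\eta)v_i$. For each, draw $s$ uniformly from $[\eta v_i/2,\,v_i/2]$ and then $y\sim\mathcal N(t_i,s)$. Keep the bump $(i,s,y)$ with probability $\big(1+f_i''(y+\sqrt s\,\xi)\big)/2$.

Call a Markov kernel $x\mapsto\mathsf C_x$ a *$K$-channel* if
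$$\mathrm{KL}(\mathsf C_x\|\mathsf C_{x'})\le\tfrac K2\|x-x'\|^2\quad\text{for all }x,x'.$$

**Lemma 2.** *The outputs of all the procedures Fine$(i)$ together form a minibatch with*
$$\Lambda^{\rm fine}(x)=\sum_iG_{v_i}f_i(t_i)-\bar U(x)+\mathrm{const},\qquad\bar U(x)=\sum_iG_{\eta v_i}f_i(t_i).$$
*This minibatch is a $2\log(1/\eta)$-channel, and $|\bar U-U|\le\frac\eta2\sum_iv_i$.*

The bias is therefore linear in $\eta$, while the channel constant is only logarithmic in $1/\eta$.

It remains to represent the smoothed terms $G_{v_i}f_i$. We take $v_i=1$ and draw a noisy *anchor* $z_i$ near $t_i$. We then minibatch the gap between $f_i$ and its quadratic upper bound at $z_i$:
$$q_i(y)=f_i(z_i)+f_i'(z_i)(y-z_i)+\tfrac12(y-z_i)^2-f_i(y).$$
Since $|f_i''|\le1$, we have $0\le q_i(y)\le(y-z_i)^2$.

> **Algorithm 1: one round of Bump-Gibbs**
>
> 1. For each $i$, draw $z_i\sim\mathcal N(t_i,1)$ and list the bump $(i,\frac12,z_i-\frac12f_i'(z_i))$.
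> 2. For each $i$, draw a Poisson process with intensity $q_i(y)\mathcal N(y;t_i,1)\,dy$. List $(i,1,y)$ for each of its points.
> 3. For each $i$, list the bumps from Fine$(i)$ with $v_i=1$.
> 4. Draw the new state by (1), with $h=0$.

**Theorem 1.** *Algorithm 1 is reversible with respect to $\bar\pi\propto e^{-\bar U}$, and $\mathrm{TV}(\bar\pi,\pi)\le\eta m$. Steps 1–3 take expected time $O(m)$ and form a $K$-channel with $K=5+2\log(1/\eta)$.*

A correct stationary distribution is useful only if the chain reaches it quickly. Our initial density ratio may be exponential in $n$, so a spectral gap would not give a polylogarithmic bound. We use entropy contraction instead.

**Lemma 3.** *Let an absolutely continuous $\pi$ satisfy (LSI), and let $\mathsf C$ be a $K$-channel. Let $P$ be the chain that draws data from $\mathsf C_x$ and then resamples $x$ from its posterior under the prior $\pi$. For every $\nu$,*
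$$\mathrm{KL}(\nu P\|\pi)\le\mathrm{KL}(\nu\mathsf C\|\pi\mathsf C)\le\Big(1+\frac1{\kappa K}\Big)^{-1}\mathrm{KL}(\nu\|\pi).$$

**Theorem 2.** *Run Algorithm 1 from $\mathcal N(x^{\rm init},H^{-1})$ with $\eta=\varepsilon/(2m)$. After $O(\kappa\ell^2)$ rounds, the state is within $\varepsilon$ of $\pi$ in total variation.*

## 3 SparseBump-Gibbs

Algorithm 1 keeps a quadratic term for every factor. We now minibatch those terms as well.

Under $\pi$, the variance of $t_i$ is at most $\kappa\tau_i$. After its tangent at a typical point is subtracted, factor $i$ therefore has typical size $O(\kappa\tau_i)$. These sizes sum to $O(\kappa n)$, however many factors there are. They play the role of the maximum energies in [12].

Take $u_i$ and $\theta_i$ with the properties in (G1). Fix a center $c\in\mathbb R^n$, and store $c_i=a_i^\top c$ and $h=\nabla U(c)$. For $\eta\le e^{-1}$, put
$$v_i=\kappa u_i,\qquad r=2\sqrt{\log(1/\eta)},\qquad M_i=5r^2v_i.$$
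Let $g_i(y)=f_i(y)-f_i(c_i)-f_i'(c_i)(y-c_i)$, and let $\hat g_i$ be $g_i$ clipped to $[-M_i,M_i]$.

> **Algorithm 2: one round of SparseBump-Gibbs**
>
> 1. For each $i$ with $\theta_i>0$, draw $z_i\sim\mathcal N(t_i,1/\theta_i)$ and list $(i,1/\theta_i,z_i)$.
> 2. For each $i$, draw a Poisson number of candidates $y\sim\mathcal N(t_i,v_i)$, with mean $2M_i$. List $(i,v_i,y)$ with probability $(M_i-\hat g_i(y))/(2M_i)$.
> 3. For each $i$, list the bumps from Fine$(i)$.
> 4. Draw the new state by (1).

Steps 2 and 3 need no loop over the factors. As in [12], we draw the total number of candidates and assign each to a factor with probability proportional to $u_i$. The expected total is at most $2(10r^2+1)\kappa n$.

Clipping means that the true posterior is not exactly Gaussian. The next lemma bounds the discrepancy using the sets
$$B_s=\{x:\ |t_i-c_i|\le s\sqrt{v_i}\text{ for all }i\}.$$

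**Lemma 4.** *Steps 1–3 form a $13r^2$-channel. Given their output, let $p$ be the posterior of $x$ under the prior $\pi$, and let $\gamma$ be the Gaussian of step 4. Suppose $\delta:=25\kappa n\eta\le1/3$. Then $p\propto\gamma e^{-R}$ for a function $R$ with $|R|\le\delta$ on $B_{2r}$, and*
$$\mathrm{TV}(p,\gamma)\le5\,p(\mathbb R^n\setminus B_r)+2\delta.$$

The bound involves only the tail of the true posterior. The algorithm never has to test membership in $B_r$, which would require reading every factor.

**Theorem 3.** *Let $c$ and $X_0$ be independent samples from $\pi$. Take $\eta=e^{-C\ell}$ for a sufficiently large absolute constant $C$. There is $T=O(\kappa\ell^2)$ such that the state $X_T$ after $T$ rounds of Algorithm 2 from $X_0$ satisfies*
$$\mathbf E\,\mathrm{TV}\big(\mathrm{Law}(X_T\mid c,X_0),\,\pi\big)\le\varepsilon.$$
*Each round reads $O(\kappa n\ell)$ factors in expectation.*

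**Combining the two chains.** We obtain $c$ and $X_0$ from two runs of Algorithm 1. Each later sample is a fresh run of Algorithm 2 from the same $X_0$. With a fast Laplacian solver, this gives our main result.

**Theorem 4.** *For every $\kappa$-regular gradient field, there is an algorithm with expected preprocessing time $\tilde O(\kappa m)$ and expected time $\tilde O(\kappa^2n)$ per sample. For every $N$, the joint law of its first $N$ samples is within $N\varepsilon$ of $\pi^{\otimes N}$ in total variation.*

For bounded $\kappa$, both bounds are optimal up to logarithmic factors. Writing a sample takes time $\Omega(n)$. The first sample needs $\Omega(m)$ queries, since any one unread edge could have a very large weight.

**Sampling in one pass.** The factors that receive candidates are chosen independently of the state. They can therefore be collected before the chain starts.

**Theorem 5.** *Suppose each $V_i$ is even, satisfies $w_i/\kappa\le V_i''\le w_i$, and is described by $O(1)$ words. One pass over the edges, in any order, with $\tilde O(\kappa^2n)$ words of memory suffices to output a sample within $\varepsilon$ of $\pi$ in total variation.*

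This theorem bounds memory only. We make no claim about the time used after the pass.

## 4 Conclusion

We rewrote the energy of a random field so that its Poisson minibatches are Gaussian. Bump-Gibbs uses this representation to draw a first sample in nearly linear time. SparseBump-Gibbs then draws further samples at the cost of working with a sparsifier, while keeping the distribution of the full graph. Two cases remain open: potentials of unbounded curvature, and a one-pass sampler that also runs in nearly linear time.

## A Proofs

For two states $x,x'$, write $\Delta_i=a_i^\top(x'-x)$, so that $\sum_i\Delta_i^2=\|x-x'\|^2$. Poisson processes with finite intensities $\lambda,\lambda'$ have relative entropy
$$\int\big(\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big).\tag{2}$$

**Proof of Lemma 2.** The candidates for factor $i$ have intensity $2\,\mathcal N(y;t_i,s)\,dy\,ds$. The kept bumps therefore form the minibatch for the measure $(1+G_sf_i''(y))\,dy\,ds$. Since $\frac d{ds}G_{2s}f=G_{2s}f''$, their contribution to $\Lambda$ is
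$$\int_{\eta v_i/2}^{v_i/2}\big(1+G_{2s}f_i''(t_i)\big)\,ds=\frac{(1-\eta)v_i}2+G_{v_i}f_i(t_i)-G_{\eta v_i}f_i(t_i).$$

The rule for keeping a candidate does not depend on $x$. By data processing and (2), the relative entropy for factor $i$ is at most that of its candidates, which is
$$\int_{\eta v_i/2}^{v_i/2}2\cdot\frac{\Delta_i^2}{2s}\,ds=\Delta_i^2\log(1/\eta).$$
Summing over $i$ gives the channel bound. Finally, Taylor's theorem gives $|G_sf_i-f_i|\le s/2$. ∎

**Proof of Theorem 1.** *Stationarity.* Let $x\sim\bar\pi$, and condition on the anchors $z$. The function $P_i=q_i+f_i$ is quadratic with $P_i''=1$. Step 2 is a minibatch with
$$\Lambda^{\rm coarse}(x)=\sum_iG_1q_i(t_i)=\sum_i\big(P_i(t_i)+\tfrac12-G_1f_i(t_i)\big).$$
By Lemma 2,
$$-\bar U=\Lambda^{\rm coarse}+\Lambda^{\rm fine}-\sum_iP_i(t_i)+\mathrm{const}.$$
So the density of $x$ given $z$ has the form required in Lemma 1, with
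$$W(x)=\sum_i\big(P_i(t_i)+\tfrac12(t_i-z_i)^2\big)=\sum_i\big(t_i-z_i+\tfrac12f_i'(z_i)\big)^2+\mathrm{const}.$$
Here $e^{-W}$ is proportional to the product of the bumps from step 1. Hence step 4 draws from the exact posterior of $x$ given the anchors and the minibatch. A chain of this form is reversible with respect to its prior. The total variation bound follows from Lemma 2 and (F2).

*Channel bound.* Anchor $i$ contributes relative entropy $\Delta_i^2/2$. For step 2, write $N=\mathcal N(\cdot\,;t_i,1)$ and $N'=\mathcal N(\cdot\,;t_i+\Delta_i,1)$, and let
$$\psi=N\log(N/N')-N+N'\ge0.$$
Since $\log(N/N')=\Delta_i^2/2-\Delta_i(y-t_i)$, we have
$$\int\psi=\frac{\Delta_i^2}2,\qquad\int(y-t_i)^2\psi=\frac{\Delta_i^2}2-1+(1+\Delta_i^2)=\frac{3\Delta_i^2}2.$$
Also $\mathbf E_{z_i}q_i(y)\le(y-t_i)^2+1$. By (2), step 2 contributes $\mathbf E_{z_i}\int q_i\psi\le2\Delta_i^2$. The chain rule and Lemma 2 give a total of at most $(\frac52+\log(1/\eta))\|x-x'\|^2$.

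*Cost.* Implement step 2 by thinning the intensity
$$\big(2(y-t_i)^2+2(t_i-z_i)^2\big)\,\mathcal N(y;t_i,1).$$
Its expected mass is $4$. After centering at $t_i$ and normalizing, it is a mixture of a Gaussian and a randomly signed $\chi_3$ variable, so each point takes constant time. Step 3 uses at most one candidate per factor in expectation. ∎

**Proof of Lemma 3.** The posterior kernel maps $\pi\mathsf C$ to $\pi$, so the first inequality is data processing.

For the second, let $\varphi$ be a bounded function of the data, and put $F(x)=\log\int e^\varphi\,d\mathsf C_x$. The variational formula for relative entropy gives, for every $x'$,
$$\int\varphi\,d\mathsf C_x\le F(x')+\mathrm{KL}(\mathsf C_x\|\mathsf C_{x'})\le F(x')+\tfrac K2\|x-x'\|^2.$$
Thus $\int\varphi\,d\mathsf C_x\le Q_{1/K}F(x)$. Let $\beta=1+1/(\kappa K)$. The variational formula again, followed by (F4), gives
$$\begin{aligned}\mathbf E_{\nu\mathsf C}\varphi&\le\tfrac1\beta\mathrm{KL}(\nu\|\pi)+\tfrac1\beta\log\mathbf E_\pi e^{\beta Q_{1/K}F}\\&\le\tfrac1\beta\mathrm{KL}(\nu\|\pi)+\log\mathbf E_\pi e^F.\end{aligned}$$
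The last term equals $\log\mathbf E_{\pi\mathsf C}e^\varphi$. Subtract it and take the supremum over $\varphi$. ∎

**Proof of Theorem 2.** By (F2), $\bar\pi$ satisfies (LSI) with constant $2\kappa$ and is within $\varepsilon/2$ of $\pi$. Let $\nu_0$ be the initial law, and let $\mathcal H$ denote differential entropy. Then
$$\mathrm{KL}(\nu_0\|\pi)=\mathcal H(\pi)-\mathcal H(\nu_0)+\mathbf E_{\nu_0}U-\mathbf E_\pi U.$$
Gaussians maximize entropy for a given covariance, so (F1) bounds the entropy difference by $\frac n2\log\kappa$. Since $\nabla^2U\preceq H$, the energy difference is at most $\Gamma+n/2$. Hence
$$\mathrm{KL}(\nu_0\|\bar\pi)\le\Gamma+\tfrac n2(1+\log\kappa)+1=e^{O(\ell)}.$$

Theorem 1 gives $K=O(\ell)$. By Lemma 3, the relative entropy falls below $\varepsilon^2/2$ after $O(\kappa\ell^2)$ rounds. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 4.** *Channel bound.* Step 1 contributes relative entropy at most $\|x-x'\|^2$, because $\tilde H\preceq2H$. The candidates of step 2 contribute
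$$\sum_i2M_i\,\frac{\Delta_i^2}{2v_i}=5r^2\|x-x'\|^2,$$
and thinning cannot increase this. With Lemma 2, we get $K\le2+10r^2+r^2/2\le13r^2$.

*Form of the posterior.* Step 2 is a minibatch with $\Lambda^{\rm coarse}=\sum_i(M_i-G_{v_i}\hat g_i(t_i))$. The definition of $g_i$ gives
$$\sum_iG_{v_i}f_i(t_i)=h^\top x+\sum_iG_{v_i}g_i(t_i)+\mathrm{const}.$$
Combining this with Lemma 2,
$$-U=\Lambda^{\rm coarse}+\Lambda^{\rm fine}-h^\top x-R+\mathrm{const},$$
where
$$R=U-\bar U+\sum_iG_{v_i}(g_i-\hat g_i)(t_i).$$
The likelihood of the anchors is the product of the bumps from step 1. Lemma 1 therefore gives $p\propto\gamma e^{-R}$.

*Size of $R$.* Let $x\in B_{2r}$ and $y=t_i+\sqrt{v_i}\,\xi$. We have $|g_i(y)|\le(y-c_i)^2/2$. Clipping thus requires $|y-c_i|>3r\sqrt{v_i}$, and hence $|\xi|>r$. In that case $|y-c_i|\le3|\xi|\sqrt{v_i}$. By Cauchy–Schwarz,
$$|G_{v_i}(g_i-\hat g_i)(t_i)|\le\tfrac92v_i\,\mathbf E\big[\xi^2\mathbf 1_{|\xi|>r}\big]\le\tfrac92v_i\sqrt{6e^{-r^2/2}}\le12v_i\eta.$$
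Since $\sum_iv_i\le2\kappa n$, Lemma 2 now gives $|R|\le25\kappa n\eta=\delta$ on $B_{2r}$.

*Distance to the Gaussian.* Put $\beta=p(\mathbb R^n\setminus B_r)$. The claim is trivial if $\beta>1/2$. Otherwise, the bound on $R$ gives
$$\frac{\gamma(B_{2r}\setminus B_r)}{\gamma(B_r)}\le e^{2\delta}\frac\beta{1-\beta}\le4\beta.$$

Because $v_i\ge\tau_i$, any point outside $B_{2r}$ is at distance at least $r\ge1$ from $B_r$ in the norm $\|\cdot\|$. So the function $\chi(x)=(1-\mathrm{dist}(x,B_r))_+$ is $1$-Lipschitz, equals $1$ on $B_r$, and vanishes outside $B_{2r}$. The precision of $\gamma$ is at least $\tilde H\succeq H$. The Gaussian Poincaré inequality gives
$$\gamma(B_r)\,\gamma(\mathbb R^n\setminus B_{2r})\le\mathrm{Var}_\gamma\,\chi\le\gamma(B_{2r}\setminus B_r).$$
Therefore $\gamma(\mathbb R^n\setminus B_{2r})\le4\beta$.

Conditioning on $B_{2r}$ moves $p$ by at most $\beta$ and $\gamma$ by at most $4\beta$. The two conditioned laws are within $2\delta$ of each other. Adding these three terms proves the claim. ∎

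**Proof of Theorem 3.** Fix $c$ and let $K=13r^2=52C\ell$. Let $P$ be the *ideal chain*, which draws from $p$ instead of $\gamma$ in step 4. It preserves $\pi$.

Let $X'\sim\pi$ be independent of $X_0$. Data processing, convexity of relative entropy and (F1) give
$$\mathbf E\,\mathrm{KL}(P(X_0,\cdot)\|\pi)\le\mathbf E\,\mathrm{KL}(\mathsf C_{X_0}\|\mathsf C_{X'})\le\tfrac K2\mathbf E\|X_0-X'\|^2\le K\kappa n.$$
Take $T=1+\lceil2\kappa K\log(2K\kappa n/\varepsilon^2)\rceil$. Lemma 3, Pinsker's inequality and Jensen's inequality show that, for every $c$,
$$\mathbf E\,\mathrm{TV}(P^T(X_0,\cdot),\pi)\le\varepsilon/2.$$

Now let $c\sim\pi$. Each state $X$ of the ideal chain has law $\pi$ and is independent of $c$. By (F1), $a_i^\top(X-c)$ is centered and sub-Gaussian with variance proxy $2v_i$. Hence
$$\Pr(X\notin B_r)\le2me^{-r^2/4}=2m\eta.$$
This probability is also the expectation of $p(\mathbb R^n\setminus B_r)$ in any round of the ideal chain.

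Couple Algorithm 2 with the ideal chain, using the same data for as long as their states agree. By Lemma 4, they separate within $T$ rounds with probability at most
$$T(10m\eta+50\kappa n\eta)\le60\kappa mT\eta.$$
We have $T=O(\kappa C\ell(\ell+\log C))$ and $\kappa^2m/\varepsilon\le e^{2\ell}$. For large $C$, this probability is therefore at most $\varepsilon/2$, and the condition $\delta\le1/3$ holds.

The bound on the number of factors read follows from $r^2=O(\ell)$ and the sparsity of $\tilde H$. ∎

**Proof of Theorem 4.** Apply (G1), run Algorithm 1 twice, and compute $\nabla U(c)$ and the prefix sums of the $u_i$. Then run Algorithm 2 once per sample. These runs are conditionally independent given the preprocessing. With exact solves, Theorems 2 and 3 put their joint law within $O(N\varepsilon)$ of $\pi^{\otimes N}$.

Each run uses $\tilde O(\kappa)$ systems. In expectation, a system has $O(m)$ edges in Algorithm 1 and $\tilde O(\kappa n)$ edges in Algorithm 2. By (G2), it remains to show that relative error $e^{-O(\ell)}$ in the solves suffices.

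*Size of the solutions.* Each minibatch bump has $s\ge\eta v_i/2\ge\eta\tau_i/2$, and $a_ia_i^\top\preceq\tau_iH$. In both algorithms, therefore,
$$H\preceq J\preceq(2+2|S|/\eta)H.$$

Successive states of Algorithm 1 have mean squared distance $e^{O(\ell)}$. This follows from (F1) for $\bar\pi$, because their relative entropy to $\bar\pi$ never increases. The same bound holds for the stationary ideal chain, with which Algorithm 2 agrees except with probability $O(\varepsilon)$.

By Markov's inequality, except with probability $O(\varepsilon)$, every round of a run with exact solves has both $|S|$ and $\|X_{k+1}-X_k\|$ at most $e^{O(\ell)}$. The same holds for the solve that produces the initial Gaussian.

*Propagation of error.* Fix $\alpha=e^{-C'\ell}$ with $C'$ large. The computed run solves (1) for the increment from its current state $\hat X_k$. Suppose $\|\hat X_k-X_k\|\le\alpha^2$. By the channel bound and Pinsker's inequality, the data drawn at the two states can be coupled to agree except with probability $\sqrt K\alpha^2$.

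Use the same variables $\xi_\omega$ in both runs. By the preceding bounds, a relative solver error of $\alpha^2e^{-O(\ell)}$ gives $\|\hat X_{k+1}-X_{k+1}\|\le\alpha^2$. By induction, the final states are within $\alpha^2$ of each other, except with probability $O(\varepsilon)$.

*Return to total variation.* Let $H_0\preceq H$ be the pinned Laplacian of a maximum-weight spanning tree. The tree path joining the ends of edge $i$ has at most $n$ edges, each of weight at least $w_i$. Hence $\mathrm{tr}(HH_0^{-1})\le mn$.

At the end of each run, add $\alpha\zeta$, where $\zeta\sim\mathcal N(0,H_0^{-1})$ is drawn along the tree in time $O(n)$. Two states within $\alpha^2$ of each other then give output laws within $\alpha$ in total variation.

This noise barely changes $\pi$. Since $\mathbf E_\pi\nabla U=0$, the relative entropy of $\pi$ with respect to its translate by $d$ is
$$\mathbf E_\pi[U(x-d)-U(x)]\le\|d\|^2/2.$$
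So the noise moves $\pi$ by at most $\alpha\sqrt{mn}$ in total variation. Every error is now $O(\varepsilon)$ per run, and rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 5.** By symmetry, $\pi$ has mean zero, and we may take $c=0$, $h=0$ and $\Gamma=0$. Use the values of $\eta$, $K$ and $T$ from the proof of Theorem 3.

*The chain.* Let $\tilde{\mathcal R}_{jk}$ denote effective resistance in $\tilde H$. The true resistance lies between $\tilde{\mathcal R}_{jk}$ and $2\tilde{\mathcal R}_{jk}$. Set $u_i=2w_i\tilde{\mathcal R}_{jk}$ for $i=\{j,k\}$, and define
$$B^*=\big\{x:\ |x_j-x_k|\le r\sqrt{2\kappa\tilde{\mathcal R}_{jk}}\ \text{ for all vertices }j,k\big\}.$$
This symmetric convex body lies in $B_r$ and is determined by $\tilde H$ alone. By (F1), $\pi(B^*)\ge1-2n^2\eta^2$. By (F3), the conditioned law $\pi^*=\pi(\cdot\mid B^*)$ satisfies (LSI).

Run Algorithm 2 from $0$, repeating step 4 in each round until its output lies in $B^*$. Under the prior $\pi^*$, the true posterior is proportional to $\gamma e^{-R}\mathbf 1_{B^*}$. By Lemma 4, the modified step is within $2\delta$ of this posterior for every value of the data.

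After one round, the ideal chain for $\pi^*$ has relative entropy at most $\frac K2\mathbf E_{\pi^*}\|x\|^2\le K\kappa n$. By Lemma 3, the total error after $T$ rounds is at most
$$\varepsilon/2+2\delta T+2n^2\eta^2=O(\varepsilon).$$
Conjugate gradients performs the solves and computes the resistances exactly, in memory linear in the number of stored edges.

*The pass.* Apart from $\tilde H$, this chain needs only the edges that receive candidates. Over all rounds, edge $i$ receives a Poisson number of candidates with mean $Au_i$, where
$$A=\kappa T(10r^2+1-\eta)=\tilde O(\kappa^2).$$
Candidates can be assigned to rounds and steps at random afterwards.

Merge-and-reduce [19], with the sparsifiers of [21], uses $\tilde O(n)$ words to maintain a sparsifier of each prefix of the stream. With high probability, its Laplacian always lies between one and two times that of the prefix.

Independently, attach a unit-rate Poisson process on $[0,\infty)$ to each arriving edge. At every time, discard the points of edge $i=\{j,k\}$ that exceed $4Aw_i\tilde{\mathcal R}^{\rm now}_{jk}$, where the resistance is computed in the current sparsifier. Store only edges that still have points.

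Adding edges cannot increase a true resistance, so this threshold is always at least $2A\tau_i\ge Au_i$. All points in $[0,Au_i]$ therefore survive, and they supply the required candidates at the end.

At any time the thresholds sum to at most $4An$, because the leverage scores of a prefix sum to at most $n$. A Poisson tail bound and a union bound over the $m$ arrivals show that at most $8An$ points are ever stored, except with probability $O(\varepsilon)$. If this limit is exceeded, output $0$. Rescaling $\varepsilon$ completes the proof. ∎
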